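# Optimal generators and the Brenier map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution can be generated from a latent variable in many ways, and an adversarial loss does not tell them apart. Stéphanovitch et al. (2022) found nevertheless that, on the real line, the best $K$-Lipschitz generator of a finite sample is monotone, so that it tends to an optimal transport map as $K$ grows. We ask whether this is an accident of dimension one. For a Gaussian latent variable, it is not. For every sample in $\mathbb R^d$ and every latent dimension $p\geqslant d$, the optimal generators for the Jensen–Shannon or total variation loss converge to the Brenier map, up to an isometry of the latent space. For the $1$-Wasserstein loss, the same holds after the distances between neighboring points have been squared, whenever this can be done in a Euclidean space. In each case we find the optimal loss to first order. The key is a sharp isoperimetric inequality: among all maps sending a standard Gaussian vector to a given law, the Brenier map has the least total variation in nuclear norm. This inequality contains the Gaussian multi-bubble theorem of Milman and Neeman, and its proof needs no regularity theory for minimal surfaces.

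## 1. Introduction

Generative Adversarial Networks (GANs, Goodfellow et al., 2014) and their Wasserstein variant (WGANs, Arjovsky et al., 2017) are trained to match a distribution, but what they return is a map. Interpolation and editing in the latent space depend on this map, whereas the loss only sees the law of its output. One would therefore like to know which map is selected.

Let $X_1,\dots,X_n$ be distinct points of $\mathbb R^d$, $n\geqslant2$, with empirical measure $\mu_n$. Throughout, $Z$ is a standard Gaussian vector whose dimension is given by the context, $\gamma$ is its law, and $\varphi$ is its density. We write $\mathrm{Lip}_K$ for the set of $K$-Lipschitz maps from $\mathbb R^p$ to $\mathbb R^d$, and $G_{\sharp Z}$ for the law of $G(Z)$. With an ideal discriminator, training amounts to the problem
$$\mathscr D_K=\inf_{G\in \mathrm{Lip}_K}\mathscr D(G_{\sharp Z},\mu_n).\tag{1}$$
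For WGANs, $\mathscr D$ is the $1$-Wasserstein distance $W_1$. For the original GANs, it is the Jensen–Shannon divergence
$$\mathrm{JS}(\nu,\nu')=\tfrac12\mathrm{KL}\big(\nu\,\big|\,\tfrac{\nu+\nu'}2\big)+\tfrac12\mathrm{KL}\big(\nu'\,\big|\,\tfrac{\nu+\nu'}2\big).$$
We also allow $\mathrm{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

Stéphanovitch et al. (2022, Section 3) solve Problem (1) for $W_1$ when $p=d=1$, the latent variable is uniform, and $K$ is large. The optimal value is $\frac1{4K}\sum_i(X_{(i+1)}-X_{(i)})^2$, and there are exactly two minimizers, which are mirror images of each other. As $K\to\infty$, one of them tends to the quantile function of $\mu_n$. The Lipschitz constraint thus singles out one generator even as it disappears.

The multivariate counterpart of the quantile function is the Brenier map. If $\nu$ is a law on $\mathbb R^d$ with a finite second moment, there is an a.e. unique gradient of a convex function, denoted by $B_\nu$, that sends $\gamma$ to $\nu$ (Brenier, 1991). The pair $(B_\nu(Z),Z)$ is the only coupling of $\nu$ and $\gamma$ that attains
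$$I(\nu)=\max_{X\sim\nu,\ Z\sim\gamma}\mathbb E\langle X,Z\rangle=\frac12\Big(d+\int\|x\|^2\,\mathrm d\nu(x)-W_2^2(\gamma,\nu)\Big).\tag{2}$$
Problem (1) contains no transport cost between the latent space and the data. Our question is whether its solutions converge to $B_{\mu_n}$ all the same.

Lei et al. (2019) advocate generative models that compute the Brenier map by design. For diffusion models, the natural flow map is in general not the Brenier map (Lavenant and Santambrogio, 2022). Tanielian et al. (2020) and Salmona et al. (2022) use the Gaussian isoperimetric inequality to bound the mass that a Lipschitz generator places between modes. The closest work is that of Issenhuth et al. (2023). They apply the multi-bubble theorem of Milman and Neeman (2022) to bound the precision of generators for at most $p+1$ modes, in terms of the smallest and largest distances between modes. That theorem gives the same weight to all interfaces, so it cannot see the geometry of the data. Issenhuth et al. leave open the optimal latent structure for more than $p+1$ modes, and already for three nearly aligned points.

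The contributions of this article are as follows.

1. In Section 2, we prove that the Brenier map minimizes the nuclear total variation among all generators of a given law, in any latent dimension. For finitely supported laws it is the only minimizer, up to isometries. The multi-bubble theorem is the case of the vertices of a regular simplex.
2. In Section 3, we solve Problem (1) to first order as $K\to\infty$. For JS and TV, the answer to our question is positive for every sample. For $W_1$, the limit is the Brenier map of an *unfolded* sample, provided one exists. This covers all triples, all grids, and Gaussian samples in high dimension.
3. In Section 4, we let $n\to\infty$ and recover the Brenier map of the population.

The inequality of Theorem 1 and Theorem 8 are proved in the text. The remaining proofs are in the Appendix.

## 2. A general result in Gaussian isoperimetry

The nuclear norm $\|M\|_*$ of a matrix is the sum of its singular values. Let $G:\mathbb R^p\to\mathbb R^d$ belong to $L^2(\gamma)$ and have locally bounded variation. We set
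$$V(G)=\int\varphi\ \mathrm d\|DG\|_*,$$
where $\|DG\|_*$ is the variation of the matrix measure $DG$ for the nuclear norm. For smooth maps, $V(G)=\mathbb E\|\nabla G(Z)\|_*$.

Suppose that $G$ equals $Y_i$ on the $i$-th cell of a finite partition into sets of locally finite perimeter. Let $\Sigma_{ij}$ be the intersection of the reduced boundaries of cells $i$ and $j$. These interfaces are disjoint, they carry $DG$, and the jump across each of them has rank one (Ambrosio et al., 2000, Section 4.4). Hence
$$V(G)=\sum_{i<j}\|Y_i-Y_j\|\int_{\Sigma_{ij}}\varphi\ \mathrm d\mathcal H^{p-1}.\tag{3}$$

**Theorem 1.** *Let $p,d\geqslant1$, let $G\in L^2(\gamma)$ be a map of locally bounded variation from $\mathbb R^p$ to $\mathbb R^d$, and let $\nu=G_{\sharp Z}$.*

1. *One has $V(G)\geqslant V(B_\nu)=I(\nu)$.*
2. *Assume that the support of $\nu$ is finite and affinely spans $\mathbb R^d$. Then equality holds if and only if $G(z)=B_\nu(Oz)$ a.e. for some $d\times p$ matrix $O$ with orthonormal rows. In particular, equality requires $p\geqslant d$.*

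For an indicator function, this is the Gaussian isoperimetric inequality. If the $Y_i$ are the vertices of a regular simplex with unit edges, then (3) is the total Gaussian perimeter of the partition. Theorem 1 then says that simplicial clusters are the only partitions of least perimeter into $n\leqslant p+1$ cells of given masses, which is the theorem of Milman and Neeman (2022). Here the interfaces may be weighted by any Euclidean distances, the number of cells is unrestricted, and the target need not be discrete. To our knowledge, the result is new in this generality.

When $p=d$, integration by parts gives $V(G)\geqslant\mathbb E\langle G(Z),Z\rangle$, with equality for $B_\nu$. This does not prove the theorem, because $B_\nu$ *maximizes* the right-hand side. We rely instead on a concavity property of $I$.

A *configuration* is an $n\times k$ matrix $Y$ with rows $Y_1,\dots,Y_n\in\mathbb R^k$. Let $\mathscr S$ be the open simplex of positive probability vectors in $\mathbb R^n$, and put $I_Y(v)=I(\sum_iv_i\delta_{Y_i})$. For $v\in\mathscr S$, Kantorovich duality reads
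$$I_Y(v)=\min_{w\in\mathbb R^n}\ \mathbb E\max_i\ell_i(Z)-\langle w,v\rangle,\qquad \ell_i(z)=\langle Y_i,z\rangle+w_i.\tag{4}$$
If the $Y_i$ are distinct and $w$ is optimal, the Brenier map equals $Y_i$ on the polyhedron $A_i=\{\ell_i=\max_j\ell_j\}$, which has mass $v_i$. We call $(A_i)$ the *Brenier partition*, and write
$$a_{ij}=\int_{A_i\cap A_j}\varphi\ \mathrm d\mathcal H^{k-1}.$$

We smooth (4) by setting
$$J_Y(v)=\min_{w\in\mathbb R^n}\ \mathbb E\log\sum_{i}e^{\ell_i(Z)}-\langle w,v\rangle,\qquad\text{so that}\qquad I_Y\leqslant J_Y\leqslant I_Y+\log n.\tag{5}$$
Let $\pi(z)$ be the probability vector proportional to $(e^{\ell_i(z)})_i$, and let
$$L=\mathbb E\big[\mathrm{diag}\,\pi(Z)-\pi(Z)\pi(Z)^\top\big].$$
Thus $a^\top La=\mathbb E\,\mathrm{Var}_{\pi(Z)}(a)$, where $a\in\mathbb R^n$ is viewed as a function of the index. The kernel of $L$ is spanned by $\mathbf 1=(1,\dots,1)$, and $L^{-1}$ denotes the inverse on $\mathbf 1^\perp$.

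The objective in (5) is unchanged when a multiple of $\mathbf 1$ is added to $w$. On $\mathbf 1^\perp$ it is coercive, with Hessian $L$. Its minimizer there is therefore a smooth function of $(Y,v)$, at which
$$\mathbb E\,\pi(Z)=v\qquad\text{and}\qquad\nabla^2J_Y(v)=-L^{-1}.\tag{6}$$
From now on, $\pi$ and $L$ are evaluated at this minimizer.

**Lemma 2.** *For every $n\times k$ matrix $M$,*
$$\min_{a\in\mathbb R^n}\mathbb E\,\mathrm{Var}_{\pi(Z)}(MZ+a)\leqslant\mathrm{tr}(M^\top LM).$$

This is a Poincaré inequality with a matrix weight. It belongs to the theory of matrix-valued log-concavity of Raufi (2013) and Cordero-Erausquin (2019), and the sign that makes it work is the classical Nakano semipositivity of the Fubini–Study metric. Milman and Xu (2025) use a related Bochner argument to prove the stability of standard bubbles. We give a direct proof.

Lemma 2 implies that, at fixed masses, $J_Y(v)$ is concave in the Gram matrix $YY^\top$. We use this in the following form.

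**Proposition 3.** *Let $Y$ and $Y'$ be configurations of $n$ points, possibly in different dimensions, and let $L$ be associated with $(Y,v)$. Then*
$$J_{Y'}(v)\leqslant J_Y(v)+\tfrac12\mathrm{tr}(Y'^\top LY')-\tfrac12\mathrm{tr}(Y^\top LY).$$

Concavity in turn bounds the first moments of an arbitrary partition, even a randomized one.

**Proposition 4.** *Let $u:\mathbb R^p\to\mathscr S$ be measurable, $v=\mathbb E\,u(Z)$, and $m=\mathbb E[u(Z)Z^\top]$. With $L$ associated with $(Y,v)$,*
$$\mathrm{tr}(m^\top L^{-1}m)\leqslant J_Y(v)+\log n.$$

With this bound, one can follow the semigroup method that Bakry and Ledoux (1996) introduced for a single set.

**Proof of Theorem 1, statement 1.** The measure $DB_\nu$ takes symmetric positive semidefinite values, so $\|DB_\nu\|_*=\mathrm{div}\,B_\nu$. Integrating by parts against $\varphi$, with a cutoff, gives $V(B_\nu)=\mathbb E\langle B_\nu(Z),Z\rangle=I(\nu)$.

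For $s\in(0,1]$ and $z\in\mathbb R^p$, let $\nu_{s,z}$ be the law of $G(\sqrt{1-s^2}\,z+sZ)$, and set
$$\Theta_G(s)=\int I(\nu_{s,z})\,\mathrm d\gamma(z).$$
We prove the stronger statement
$$s\,I(\nu)\leqslant\Theta_G(s)\leqslant s\,V(G).\tag{7}$$
By gluing couplings, $|I(\nu)-I(\nu')|\leqslant\sqrt d\,W_2(\nu,\nu')$. Consequently, $I(G_{\sharp Z})$ and $\Theta_G(s)$ are continuous functions of $G\in L^2(\gamma)$.

*The left inequality.* By continuity, we may assume that $G(z)=Y_{T(z)}$ for a configuration $Y$ and a measurable $T:\mathbb R^p\to\{1,\dots,n\}$. Fix $\eta\in(0,1)$ and let $u=(1-\eta)e_T+\eta\mathbf 1/n$, where $(e_i)$ is the canonical basis. Put $s_t=\sqrt{1-e^{-2t}}$ and
$$u_t(z)=\mathbb E\,u(e^{-t}z+s_tZ),\qquad H(t)=\int J_Y(u_t)\,\mathrm d\gamma+\log n.$$
The function $u_t$ solves the Ornstein–Uhlenbeck equation and stays in a compact subset of $\mathscr S$. Its spatial derivatives are bounded for $t>0$. Integration by parts and (6) give
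$$H'(t)=\int\mathrm{tr}\big(\nabla u_t^\top L^{-1}\nabla u_t\big)\,\mathrm d\gamma,$$
where $L$ is associated with $(Y,u_t(z))$. Moreover,
$$\nabla u_t(z)=\frac{e^{-t}}{s_t}\,\mathbb E\big[u(e^{-t}z+s_tZ)Z^\top\big].$$
Proposition 4, applied to $u(e^{-t}z+s_t\,\cdot)$ for each $z$, yields
$$H'(t)\leqslant\frac{e^{-2t}}{s_t^2}H(t)=\frac{s_t'}{s_t}H(t).$$
So $H(t)/s_t$ is nonincreasing, and comparison with $t=\infty$ gives
$$\int J_Y(u_t)\,\mathrm d\gamma+\log n\geqslant s_t\,J_Y\big(\mathbb E\,u(Z)\big).$$
Replace $Y$ by $\beta Y$, divide by $\beta$, and let $\beta\to\infty$. By (5), we obtain $\int I_Y(u_t)\,\mathrm d\gamma\geqslant s_tI_Y(\mathbb E\,u(Z))$. Letting $\eta\to0$ proves the left inequality in (7).

*The right inequality.* Let $G$ be smooth, with bounded first and second derivatives, and put $x=\sqrt{1-s^2}\,z$. Uniformly in $z$, the law $\nu_{s,z}$ is within $W_2$-distance $\mathscr O(s^2)$ of the law of $G(x)+s\nabla G(x)Z$. For a Gaussian law with covariance $MM^\top$, the functional $I$ equals $\mathrm{tr}\,(MM^\top)^{1/2}=\|M\|_*$. Hence $\Theta_G(s)/s\to V(G)$ as $s\to0$, and the left inequality gives $I(G_{\sharp Z})\leqslant V(G)$ for all such $G$. Applying this to $G(x+s\,\cdot)$ and integrating over $z$, we get $\Theta_G(s)\leqslant sV(G)$.

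For general $G$, multiply by a cutoff $\chi$ with values in $[0,1]$, note that $V(\chi G)\leqslant V(G)+\int\|G\|\|\nabla\chi\|\,\mathrm d\gamma$, and mollify. This produces smooth compactly supported maps $G_j\to G$ in $L^2(\gamma)$ with $\limsup_jV(G_j)\leqslant V(G)$. Inequality (7) follows. ∎

In particular, the Brenier partition of distinct points satisfies
$$I_Y(v)=\sum_{i<j}a_{ij}\|Y_i-Y_j\|.\tag{8}$$

## 3. Finite sample analysis

We return to Problem (1), with the sample fixed and $K\to\infty$. The three losses are treated together by means of two constants.

| $\mathscr D$ | $\alpha$ | $c$ |
|---|---|---|
| $W_1$ | $2$ | $1/4$ |
| $\mathrm{TV}$ | $1$ | $1$ |
| $\mathrm{JS}$ | $1$ | $(\log2)/2$ |

A $K$-Lipschitz generator needs a layer of width $\|X_i-X_j\|/K$ to pass from $X_i$ to $X_j$. A direct passage costs $c\|X_i-X_j\|^\alpha/K$ per unit area. For $W_1$, these are the squared distances found by Stéphanovitch et al. (2022). In this section all masses equal $1/n$, and we write $I_Y$ for $I_Y(\mathbf 1/n)$.

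### 3.1 Construction of $G_K^\star$

**Definition 5.** An *unfolding* of the sample is a configuration $Y$ of distinct points, affinely spanning some $\mathbb R^k$, such that
$$\|Y_i-Y_j\|\leqslant\|X_i-X_j\|^\alpha\quad\text{for all } i,j,\tag{9}$$
with equality whenever $a_{ij}>0$ in the Brenier partition of $Y$.

For JS and TV, *every sample is its own unfolding*, once its affine hull is identified with $\mathbb R^k$. The condition is that of the paired calibrations of Lawlor and Morgan (1994), which certify minimality under a boundary condition. Theorem 1 will give minimality under mass constraints.

Fix an unfolding, with its functions $\ell_i$ and its cells $A_i$. Let $T^\star(z)$ be the index of the cell containing $z\in\mathbb R^k$. Shrink the cells to
$$E_i=\Big\{z:\ \ell_i(z)-\ell_j(z)\geqslant\frac{\|Y_i-Y_j\|\,\|X_i-X_j\|}{2K}\ \text{ for all } j\Big\}.$$
If $z\in E_i$ and $z'\in E_j$, then $\langle Y_i-Y_j,z-z'\rangle\geqslant\|Y_i-Y_j\|\|X_i-X_j\|/K$. So the map equal to $X_i$ on each $E_i$ is $K$-Lipschitz. Extend it by Kirszbraun's theorem, project onto the convex hull of the sample, and call the result $G_K^\star$. For $p\geqslant k$, we view $G_K^\star$ as a function of the first $k$ latent coordinates.

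### 3.2 Optimality properties

**Proposition 6.** *As $K\to\infty$,*
$$\mathscr D(G^\star_{K\sharp Z},\mu_n)\leqslant\frac{c\,I_Y}K+\mathscr O(K^{-2}).$$

Conversely, a loss of order $1/K$ controls the total variation of the limit. The argument is the one used for phase transitions by Baldo (1990), and it does not require an unfolding.

**Proposition 7.** *Let $K_m\to\infty$ and $G_m\in\mathrm{Lip}_{K_m}$ satisfy $K_m\mathscr D(G_{m\sharp Z},\mu_n)\to c\,\kappa<\infty$. Then a subsequence of $(G_m)$ converges a.e. to a map $z\mapsto X_{T(z)}$, where each cell $\{T=i\}$ has mass $1/n$ and locally finite perimeter. Moreover, $V(Y_T)\leqslant\kappa$ for every configuration $Y$ satisfying (9).*

We can now answer the question of the introduction.

**Theorem 8.** *Let $Y$ be an unfolding of the sample in $\mathbb R^k$.*

1. *Assume that $p\geqslant k$. Then*
$$\lim_{K\to\infty}K\,\mathscr D_K=c\,I_Y.$$
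*Moreover, let $K_m\to\infty$ and let $\widehat G_m\in\mathrm{Lip}_{K_m}$ solve Problem (1), exactly or within $o(1/K_m)$. Then every subsequence of $(\widehat G_m)$ has a further subsequence such that*
$$\widehat G_m(z)\longrightarrow X_{T^\star(Oz)}\quad\text{a.e.},$$
*where $O$ is a $k\times p$ matrix with orthonormal rows.*
2. *Assume that $p<k$. Then $\liminf_{K\to\infty}K\,\mathscr D_K>c\,I_Y$.*

*In particular, for $\mathrm{JS}$ and $\mathrm{TV}$, if the sample affinely spans $\mathbb R^d$ and $p\geqslant d$, then every limit of optimal generators has the form $z\mapsto B_{\mu_n}(Oz)$.*

**Proof.** Consider any sequence as in Proposition 7, with limit labeling $T$. The law of $Y_{T(Z)}$ is uniform on the rows of $Y$. By Proposition 7 and Theorem 1,
$$\kappa\geqslant V(Y_T)\geqslant I_Y.\tag{10}$$
Thus $\liminf_KK\mathscr D_K\geqslant cI_Y$ for every $p$. If $\kappa=I_Y$, statement 2 of Theorem 1 shows that $p\geqslant k$ and that $T(z)=T^\star(Oz)$ a.e. This proves statement 2.

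If $p\geqslant k$, Proposition 6 gives the matching upper bound. Every subsequence of $(\widehat G_m)$ then satisfies the hypothesis of Proposition 7 with $\kappa=I_Y$, and statement 1 follows. ∎

In the limit, the optimal generator therefore cuts the latent space into convex polyhedra. It uses exactly $k$ latent directions, however many it is given. For the original GANs and $p\geqslant d$, identity (2) makes the optimal loss explicit:
$$\inf_{G\in\mathrm{Lip}_K}\mathrm{JS}(G_{\sharp Z},\mu_n)=\frac{\log2}{4K}\Big(d+\frac1n\sum_{i=1}^n\|X_i\|^2-W_2^2(\gamma,\mu_n)\Big)+o\Big(\frac1K\Big).$$

### 3.3 Unfoldings for WGANs

**Proposition 9.** *Let $\mathscr D=W_1$. An unfolding exists in each of the following cases.*

1. *The sample has three points. If they form an acute triangle, $Y$ is the triangle whose sides are the squares of the original sides. Otherwise, $Y$ lies on a line.*
2. *The sample is a product of finite subsets of $\mathbb R$, each with at least two elements. Then $Y$ is obtained by squaring each gap between consecutive values of each coordinate.*
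3. *With probability tending to $1$ as $d\to\infty$, when the $X_i$ are independent standard Gaussian vectors and $n\leqslant d/200$. Then $k=n-1$, and equality holds in (9) for all pairs.*

For an acute triangle and $p\geqslant2$, the latent space is thus cut into three wedges, whose openings are the supplements of the angles of $Y$. This is the Brenier partition of $\mu_n$ only if the triangle is equilateral, so WGANs and GANs select different maps. For a right or obtuse triangle, the latent space is cut by two parallel hyperplanes. This is the configuration that Issenhuth et al. (2023) observed numerically, and the change occurs exactly at the right angle.

In case 2 with $p\geqslant d$, each coordinate of the limiting generator is a monotone function of its own latent direction, and these directions are orthogonal. For $d=1$, we obtain the Gaussian form of the formula of Stéphanovitch et al., in every latent dimension:
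$$\lim_{K\to\infty}4K\,\mathscr D_K=\sum_{i=1}^{n-1}\varphi\big(\Phi^{-1}(i/n)\big)\,(X_{(i+1)}-X_{(i)})^2,$$
where $\Phi$ is the Gaussian distribution function.

An unfolding for $W_1$ does not always exist. For an equilateral triangle together with its center, (9) and the triangle inequality prevent any two outer cells from sharing a facet. The adjacency graph would then be a star with three leaves, whereas that of a Brenier partition is a path or contains a cycle. For such samples we do not identify the limit. Inequality (10) still shows that $\liminf_K4K\mathscr D_K\geqslant I_Y$ for every $Y$ satisfying (9).

## 4. Asymptotic analysis

Assume now that the $X_i$ are independent with law $\mu$. We write $\mathscr D_{n,K}$ for the value of Problem (1), and let $\widehat G_{n,K}$ attain it within $K^{-2}$.

**Corollary 10.** *Let $\mathscr D$ be $\mathrm{JS}$ or $\mathrm{TV}$, and let $p\geqslant d$. Assume that $\mu$ has a density and a finite second moment. Then, almost surely,*
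$$\lim_{n\to\infty}\lim_{K\to\infty}K\,\mathscr D_{n,K}=c\,I(\mu)$$
*and*
$$\lim_{n\to\infty}\limsup_{K\to\infty}\ \inf_O\int\min\big(1,\|\widehat G_{n,K}(z)-B_\mu(Oz)\|\big)\,\mathrm d\gamma(z)=0,$$
*where $O$ ranges over the $d\times p$ matrices with orthonormal rows.*

At the population level, all exact generators of $\mu$ have zero loss. It is the passage through a finite sample that selects one of them. In particular, in this double limit, optimal GANs fitted to two independent samples learn the same map, up to an isometry of the latent space.

## 5. Conclusion

The monotonicity of the univariate optimal generator is an instance of a general phenomenon. On a finite sample, a large Lipschitz bound acts as a total variation penalty, and for a Gaussian latent variable this penalty is minimized by optimal transport. The Gaussian law matters here. For the uniform law on a square, a set of small area has the shortest relative boundary when it is a quarter disc, which is not a cell of a Brenier partition.

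Several questions remain. The first is to describe optimal WGANs for samples without an unfolding. The second is to quantify how fast $K$ must grow with $n$ in Corollary 10. Finally, we do not know whether the JS problem already has a minimizer that is the gradient of a convex function when $K$ is finite and $p=d$.

## Appendix A. Proof of Lemma 2

For $a,b\in\mathbb R^n$, write $\tilde a=a-\langle\pi,a\rangle\mathbf 1$ and $\mathrm{Cov}(a,b)=\sum_i\pi_i\tilde a_i\tilde b_i$. This is an inner product on $F=\mathbb R^n/\mathbb R\mathbf 1$ that depends smoothly on $z\in\mathbb R^k$. For $F$-valued functions of $z$, set
$$(f,g)=\int\mathrm{Cov}(f,g)\,\mathrm d\gamma,\qquad\mathcal E(f,g)=\sum_{r=1}^k(\partial_rf,\partial_rg).$$
We work in the Hilbert space defined by $(\cdot,\cdot)$.

Let $Y^r\in\mathbb R^n$ be the $r$-th column of $Y$, so that $\partial_r\pi_i=\pi_i\tilde Y^r_i$. Define $\Gamma_ra=\tilde Y^r\tilde a$, the product being entrywise. For fixed $a$ and $b$,
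$$\partial_r\mathrm{Cov}(a,b)=\mathrm{Cov}(\Gamma_ra,b),\qquad(\partial_s\Gamma_r)a=-\mathrm{Cov}(Y^s,Y^r)\,\tilde a-\mathrm{Cov}(Y^s,a)\,\tilde Y^r.$$
By the first identity and integration by parts, the operator
$$\mathcal Af=\sum_r\big(\partial_r^2f-z_r\partial_rf+\Gamma_r\partial_rf\big)$$
satisfies $(\mathcal Af,g)=-\mathcal E(f,g)$ for smooth $f$ and $g$, one of which has compact support.

Let $f$ be smooth with compact support, and put $f_r=\partial_rf$. Since
$$\partial_s\mathcal Af=\mathcal Af_s-f_s+\sum_r(\partial_s\Gamma_r)f_r,$$
we have
$$(\mathcal Af,\mathcal Af)=-\sum_s(\partial_s\mathcal Af,f_s)=\sum_s\mathcal E(f_s,f_s)+\mathcal E(f,f)+\int Q\,\mathrm d\gamma,$$
where
$$Q=\sum_{r,s}\Big[\mathrm{Cov}(Y^r,Y^s)\,\mathrm{Cov}(f_r,f_s)+\mathrm{Cov}(Y^s,f_r)\,\mathrm{Cov}(Y^r,f_s)\Big].$$
With $R_{ij}=\sum_r\tilde Y_i^r(\tilde f_r)_j$, this reads
$$Q=\sum_{i,j}\pi_i\pi_j\big(R_{ij}^2+R_{ij}R_{ji}\big)=\frac12\sum_{i,j}\pi_i\pi_j(R_{ij}+R_{ji})^2\geqslant0.$$
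Therefore
$$\mathcal E(f,f)\leqslant(\mathcal Af,\mathcal Af).\tag{11}$$

Next, suppose that $g$ is orthogonal to all such $\mathcal Af$. Then $\mathcal Ag=0$ weakly. The principal part of $\mathcal A$ is the Laplacian and its coefficients are smooth, so $g$ is smooth. For every scalar cutoff $\chi$, we have $\mathcal E(g,\chi^2g)=0$, whence
$$\mathcal E(\chi g,\chi g)=\int\|\nabla\chi\|^2\,\mathrm{Cov}(g,g)\,\mathrm d\gamma.$$
Taking $\chi=1$ on larger and larger balls, with $\|\nabla\chi\|_\infty\to0$, shows that $g$ is constant. The closure of the set of functions $\mathcal Af$ thus contains every function orthogonal to the constants.

Finally, let $h(z)=Mz+a$, with $a$ the minimizer in the lemma. Then $h$ is orthogonal to the constants. By (11),
$$|(h,\mathcal Af)|=|\mathcal E(h,f)|\leqslant\mathcal E(h,h)^{1/2}(\mathcal Af,\mathcal Af)^{1/2}.$$
Letting $\mathcal Af\to h$ gives $(h,h)\leqslant\mathcal E(h,h)=\mathrm{tr}(M^\top LM)$. ∎

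## Appendix B. Proof of Proposition 3

Gaussian integration by parts shows that, for any configuration $Y$ and any matrix $M$ of the same size,
$$\mathbb E\langle\pi(Z),MZ\rangle=\mathrm{tr}(M^\top LY).\tag{12}$$
Consider the concatenated configuration $Y_\theta=(\cos\theta\,Y,\ \sin\theta\,Y')$, with associated $\pi_\theta$ and $L_\theta$, and note that $L_0=L$. Put
$$g(\theta)=J_{Y_\theta}(v),\qquad D(\theta)=\tfrac12\mathrm{tr}(Y'^\top L_\theta Y')-\tfrac12\mathrm{tr}(Y^\top L_\theta Y).$$
Differentiating the minimum in (5) and using (12), we get
$$g'(\theta)=\mathbb E\langle\pi_\theta,\dot Y_\theta Z\rangle=\mathrm{tr}(\dot Y_\theta^\top L_\theta Y_\theta)=\sin(2\theta)D(\theta).$$
The second derivative of a nondegenerate minimum is obtained by minimizing the Hessian of the objective over the variation $a$ of $w$. Hence
$$g''(\theta)=\min_a\mathbb E\,\mathrm{Var}_{\pi_\theta}(\dot Y_\theta Z+a)+\mathbb E\langle\pi_\theta,\ddot Y_\theta Z\rangle.$$
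Since $\ddot Y_\theta=-Y_\theta$, Lemma 2 and (12) give
$$g''(\theta)\leqslant\mathrm{tr}(\dot Y_\theta^\top L_\theta\dot Y_\theta)-\mathrm{tr}(Y_\theta^\top L_\theta Y_\theta)=2\cos(2\theta)D(\theta).$$
On the other hand, $g''=2\cos(2\theta)D+\sin(2\theta)D'$. So $D$ is nonincreasing on $[0,\pi/2]$, and
$$J_{Y'}(v)-J_Y(v)=\int_0^{\pi/2}\sin(2\theta)D(\theta)\,\mathrm d\theta\leqslant D(0).\qquad∎$$

## Appendix C. Proof of Proposition 4

The columns of $m$ are orthogonal to $\mathbf 1$. Set $Y'=L^{-1}m$ and
$$\kappa=\mathrm{tr}(Y'^\top m)=\mathrm{tr}(Y'^\top LY').$$
For every $w$,
$$\kappa+\langle w,v\rangle=\mathbb E\langle u(Z),Y'Z+w\rangle\leqslant\mathbb E\max_i\big(\langle Y_i',Z\rangle+w_i\big).$$
Thus $\kappa\leqslant I_{Y'}(v)\leqslant J_{Y'}(v)$, and Proposition 3 gives
$$\kappa\leqslant2J_Y(v)-\mathrm{tr}(Y^\top LY).$$
Now $\log\sum_ie^{\ell_i}=\sum_i\pi_i\ell_i-\sum_i\pi_i\log\pi_i$, and the entropy term is at most $\log n$. By (6) and (12), it follows that $J_Y(v)\leqslant\mathrm{tr}(Y^\top LY)+\log n$. Hence $\kappa\leqslant J_Y(v)+\log n$. ∎

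## Appendix D. Proof of Theorem 1, statement 2

We first record two facts about the Brenier partition of distinct points, with masses $v\in\mathscr S$.

**(a)** If $Y_l=\sum_it_iY_i$ is a convex combination of other points, then $\ell_l-\sum_it_i\ell_i$ is a positive constant. Otherwise $A_l$ would be contained in a hyperplane.

**(b)** The function $I_Y$ is $C^2$ on $\mathscr S$, with Hessian $-\Lambda^{-1}$ on $\mathbf 1^\perp$, where
$$\Lambda=\sum_{i<j}\frac{a_{ij}}{\|Y_i-Y_j\|}(e_i-e_j)(e_i-e_j)^\top.$$
This is the usual Hessian formula of semi-discrete transport (see, e.g., Kitagawa et al., 2019). Indeed, the gradient of $w\mapsto\mathbb E\max_i\ell_i(Z)$ is $(\gamma(A_i))_i$. By (a), for fixed $i$, the hyperplanes $\{\ell_i=\ell_j\}$ are distinct. So $a_{ij}$ is continuous in $w$, and moving one facet gives $\partial\gamma(A_i)/\partial w_j=-a_{ij}/\|Y_i-Y_j\|$ for $j\neq i$. The Hessian is therefore $\Lambda$. Its kernel is $\mathbb R\mathbf 1$, because the adjacency graph of a polyhedral partition is connected. Fact (b) now follows from (4).

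**Lemma 11.** *Let $Y$ be a configuration of distinct points, let $Y'$ be any configuration, and put $S_i=(Y_i,Y_i')/\sqrt2$. If $2I_S(v)\leqslant I_Y(v)+I_{Y'}(v)$ for some $v\in\mathscr S$, then $\|Y_i-Y_j\|=\|Y_i'-Y_j'\|$ for all $i,j$.*

**Proof.** Let $q(y,y')=\|y\|^2-\|y'\|^2$ and
$$\delta_{ij}=2\|S_i-S_j\|-\|Y_i-Y_j\|-\|Y_i'-Y_j'\|.$$
Then $\delta_{ij}\geqslant0$, with equality if and only if $q(S_i-S_j)=0$. For $v'\in\mathscr S$, let $a_{ij}(v')$ be the areas in the Brenier partition of $(S,v')$. Apply statement 1 of Theorem 1 to the two maps taking the values $Y_i$ and $Y_i'$ on the cells of this partition. With (3) and (8), we obtain
$$r(v'):=2I_S(v')-I_Y(v')-I_{Y'}(v')\geqslant\sum_{i<j}a_{ij}(v')\,\delta_{ij}\geqslant0.\tag{13}$$
By (b), applied after merging equal rows of $Y'$, the function $r$ is differentiable. Hence $r(v)=0$ and $r(v')=o(\|v'-v\|)$.

Let $\ell_i$ and $A_i$ now refer to $(S,v)$. The polytopes $P(z)=\mathrm{conv}\{S_i:z\in A_i\}$ are the faces of a polyhedral subdivision of $\mathrm{conv}\{S_1,\dots,S_n\}$, dual to the partition. By (a), every $S_i$ with $z\in A_i$ is a vertex of $P(z)$. We show, by induction on the dimension, that $q$ vanishes on the linear space parallel to each $P(z)$.

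If $P(z)=[S_i,S_j]$, then $z$ belongs to exactly two cells. So $a_{ij}(v)>0$, and (13) gives $\delta_{ij}=0$.

In dimension at least two, $q$ vanishes on the spaces parallel to the facets of $P(z)$. A nonzero quadratic form vanishes on at most two hyperplanes. Since $P(z)$ has at least three facet directions unless it is a parallelogram, only this case remains.

Label the vertices of the parallelogram so that $S_1+S_3=S_2+S_4$. The four functions $\ell_1,\dots,\ell_4$ agree at $z$, so $\ell_1+\ell_3=\ell_2+\ell_4$ identically. The other functions $\ell_i$ are strictly smaller near $z$. Increase $w_1$ by a small $\varepsilon>0$, which changes the masses to $v_\varepsilon=v+\mathscr O(\varepsilon)$. In a fixed neighborhood of $z$, the new cells $1$ and $3$ share the strip
$$\{\ell_3-\ell_1=\varepsilon,\quad0\leqslant\ell_2-\ell_1\leqslant\varepsilon\}.$$
Thus $a_{13}(v_\varepsilon)/\varepsilon$ is bounded away from zero, while $r(v_\varepsilon)=o(\varepsilon)$. By (13), $\delta_{13}=0$. This gives a third direction on which $q$ vanishes, and completes the induction.

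Some $P(z)$ has the same affine hull as $S$. Therefore $q(S_i-S_j)=0$ for all $i,j$. ∎

We turn to the statement. The maps $z\mapsto B_\nu(Oz)$ give equality, by rotation invariance of $\gamma$ and Fubini's theorem.

Conversely, write $G=Y_T$, with distinct points $Y_i$ and masses $v\in\mathscr S$, and assume that $V(G)=I_Y(v)=:I$. Let $a_{ij}$ and $\Lambda$ refer to the Brenier partition of $(Y,v)$. Set
$$m=\mathbb E[e_{T(Z)}Z^\top],\qquad Y'=\Lambda^{-1}m,\qquad\kappa=\mathrm{tr}(Y'^\top m)=\mathrm{tr}(Y'^\top\Lambda Y').$$

For $\rho=\sqrt{1-s^2}$, let $h_\rho(z)=\mathbb E\,e_{T(\rho z+sZ)}-v$. This function has mean zero. By its Hermite expansion, $h_\rho(z)/\rho\to mz$ in $L^2(\gamma)$ as $\rho\to0$. The remainder in the second-order Taylor expansion of $I_Y$ at $v$ is $o(\|h\|^2)$ near $v$, and $\mathscr O(\|h\|^2)$ on the whole simplex. By (b) and uniform integrability,
$$\Theta_G(s)=\int I_Y(v+h_\rho)\,\mathrm d\gamma=I-\tfrac12\rho^2\kappa+o(\rho^2).$$
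Since $\Theta_G(s)=sI$ by (7), we conclude that $\kappa=I$.

For any configuration $W$, statement 1, the Cauchy–Schwarz inequality and (8) give
$$I_W(v)\leqslant\sum_{i<j}a_{ij}\|W_i-W_j\|\leqslant\big(I\ \mathrm{tr}(W^\top\Lambda W)\big)^{1/2}.$$
Take $W=S=(Y,Y')/\sqrt2$. Then $\mathrm{tr}(S^\top\Lambda S)=(I+\kappa)/2=I$, so $I_S(v)\leqslant I$. On the other hand,
$$I_{Y'}(v)\geqslant\mathbb E\langle Y'_{T(Z)},Z\rangle=\kappa=I.$$
Lemma 11 therefore shows that $Y'$ is congruent to $Y$. Because $Y$ affinely spans $\mathbb R^d$, we can write $Y_i'=O^\top Y_i+b$, where $b\in\mathbb R^p$ and $O$ is a $d\times p$ matrix with orthonormal rows. The vector $OZ$ is standard Gaussian in $\mathbb R^d$, and
$$\mathbb E\langle G(Z),OZ\rangle=\kappa=I(\nu).$$
Uniqueness of the optimal coupling in (2) gives $G(Z)=B_\nu(OZ)$ almost surely. ∎

## Appendix E. Proof of Proposition 6

Let $M=\max_{i,j}\|Y_i-Y_j\|\cdot\max_{i,j}\|X_i-X_j\|$. Let $N_K$ be the set of points at which at least three of the $\ell_i$ lie within $3M/K$ of the maximum. For three affinely independent rows of $Y$, this condition confines $z$ to two transversal slabs of width $\mathscr O(1/K)$. For three collinear rows, fact (a) of Appendix D makes it impossible when $K$ is large. Hence $\gamma(N_K)=\mathscr O(K^{-2})$.

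Let $z\in A_i\setminus(E_i\cup N_K)$. For some $j\neq i$, the distance $t$ from $z$ to the hyperplane $\{\ell_i=\ell_j\}$ is less than $\|X_i-X_j\|/(2K)$. Consider the segment through $z$ that is orthogonal to this hyperplane, centered on it, and of length $\|X_i-X_j\|/K$. Along this segment, any difference of two functions $\ell_l$ varies by at most $M/K$. Since $z\notin N_K$, both $\ell_i$ and $\ell_j$ exceed all the others by at least $M/K$ there. So the midpoint lies in $A_i\cap A_j$, and one endpoint lies in $E_i$. The Lipschitz property gives
$$\|G_K^\star(z)-X_i\|\leqslant\tfrac12\|X_i-X_j\|-Kt.$$

Now integrate over $t$ on both sides of each facet. The Gaussian density factorizes into a tangential part and a Lipschitz normal part, and $G_K^\star$ is bounded uniformly in $K$. Therefore
$$\gamma\big(G_K^\star\neq X_{T^\star}\big)\leqslant\frac1K\sum_{i<j}a_{ij}\|X_i-X_j\|+\mathscr O(K^{-2}),$$
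$$\int\|G_K^\star-X_{T^\star}\|\,\mathrm d\gamma\leqslant\frac1{4K}\sum_{i<j}a_{ij}\|X_i-X_j\|^2+\mathscr O(K^{-2}).$$
By Definition 5 and (8), $\sum_{i<j}a_{ij}\|X_i-X_j\|^\alpha=I_Y$. Since $X_{T^\star(Z)}$ has law $\mu_n$, the result follows for TV and $W_1$.

For JS, let $\mathcal X=\{X_1,\dots,X_n\}$. For any law $\nu$,
$$\mathrm{JS}(\nu,\mu_n)=\frac{\log2}2\,\nu(\mathcal X^c)+\sum_{i=1}^n\zeta\big(\nu(\{X_i\}),\tfrac1n\big),\tag{14}$$
where $\zeta(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}\geqslant0$. As $a\to b>0$, we have $\zeta(a,b)=\mathscr O((a-b)^2)$. The bound for TV thus implies the bound for JS. ∎

## Appendix F. Proof of Proposition 7

Set $\omega(x)=4\,\mathrm{dist}(x,\mathcal X)$ if $\alpha=2$, and $\omega(x)=\mathbb 1\{x\notin\mathcal X\}$ if $\alpha=1$. By the definitions of $W_1$ and TV, and by (14),
$$\mathscr D(G_{\sharp Z},\mu_n)\geqslant c\int\omega(G)\,\mathrm d\gamma.\tag{15}$$

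Call $b\in\mathbb R^n$ *admissible* if $|b_i-b_j|\leqslant\|X_i-X_j\|^\alpha$ for all $i,j$. We claim that there is then a bounded Lipschitz function $\psi_b$ with $\psi_b(X_i)=b_i$ and
$$\|\nabla(\psi_b\circ G)\|\leqslant K\,\omega(G)\quad\text{a.e., for every } G\in\mathrm{Lip}_K.\tag{16}$$

If $\alpha=1$, take a $1$-Lipschitz extension of $b$. The gradient of $\psi_b\circ G$ vanishes a.e. on each set $\{G=X_i\}$, which gives (16).

If $\alpha=2$, we use the extension theorem of Wells (1973), with all prescribed gradients equal to zero. It states that if $|b_i-b_j|\leqslant\frac C4\|X_i-X_j\|^2$ for all $i,j$, then some function $\psi$ with $C$-Lipschitz gradient satisfies $\psi(X_i)=b_i$ and $\nabla\psi(X_i)=0$. With $C=4$, we get $\|\nabla\psi\|\leqslant\omega$. (This is the dual form of the identity between the nearest-neighbor and edge-squared metrics of Chu et al., 2020.) In both cases, truncating to $[\min b,\max b]$ makes the function bounded and preserves (16).

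Choose an admissible $b$ with distinct entries. By (15) and (16), the sequence $\psi_b\circ G_m$ is bounded in $W^{1,1}_{\mathrm{loc}}$, and $\mathrm{dist}(G_m,\mathcal X)\to0$ in probability. Along a subsequence, both sequences converge a.e. Since $\psi_b$ is continuous and separates the sample points, $G_m\to X_T$ a.e. for some measurable $T$. The loss tends to zero, so $X_{T(Z)}$ has law $\mu_n$.

After a further extraction, the measures $K_m\,\omega(G_m)\,\gamma$ converge vaguely to a measure $\lambda$, whose total mass is at most $\kappa$ by (15). For every admissible $b$, lower semicontinuity of the variation and (16) give
$$\varphi\,|D(b_T)|\leqslant\lambda.$$
Taking for $b$ a small multiple of $e_i$ shows that the cells have locally finite perimeter.

Finally, let $Y$ satisfy (9), fix $i$, and take $b_j=\|Y_i-Y_j\|$. This vector is admissible by the triangle inequality. The jump of $b_T$ across $\Sigma_{ij}$ is $\|Y_i-Y_j\|$, so
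$$\|Y_i-Y_j\|\int_{\Sigma_{ij}}\varphi\ \mathrm d\mathcal H^{p-1}\leqslant\lambda(\Sigma_{ij}).$$
The interfaces are disjoint. Summing over $i<j$ and using (3) gives $V(Y_T)\leqslant\kappa$. ∎

## Appendix G. Proof of Proposition 9

**Proof of 1.** Put $\tau_{ij}=\|X_i-X_j\|^2$. If the triangle is acute, these three numbers satisfy the strict triangle inequalities, so they are the sides of a triangle $Y$. Otherwise, we may assume that $\tau_{13}\geqslant\tau_{12}+\tau_{23}$. Take $Y=(0,\tau_{12},\tau_{12}+\tau_{23})$. Condition (9) holds, and the Brenier cells are three consecutive intervals, so $a_{13}=0$.

**Proof of 2.** A sum of squares of positive gaps is at most the square of their sum. Hence
$$\|Y_i-Y_j\|\leqslant\|Y_i-Y_j\|_1\leqslant\|X_i-X_j\|^2.$$
The Brenier map onto a product measure acts monotonically on each coordinate, so its cells are boxes. Two boxes share a facet only if the corresponding points differ by one step in one coordinate. In that case, both inequalities are equalities.

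**Proof of 3.** Let $E=(\langle X_i,X_j\rangle/d)_{i,j}-\mathrm{Id}$. With probability at least $1-2e^{-dt^2/2}$, the singular values of the $n\times d$ matrix with rows $X_i/\sqrt d$ lie within $\sqrt{n/d}+t$ of $1$ (Davidson and Szarek, 2001). Taking $t=1/50$ gives $\|E\|_{\mathrm{op}}\leqslant1/5$. Besides, $\sum_iE_{ii}^2$ has mean $2n/d$ and variance $\mathscr O(n/d^2)$. With probability tending to $1$, it is therefore at most $1/2$.

On these events, let $x$ be a unit vector orthogonal to $\mathbf 1$. Expanding the fourth powers,
$$\frac1{d^2}\sum_{i,j}x_ix_j\|X_i-X_j\|^4=-4-8x^\top Ex+2\Big(\sum_ix_iE_{ii}\Big)^2-8x^\top\mathrm{diag}(E)Ex+4\sum_{i,j}x_ix_jE_{ij}^2.$$
The entrywise square of $E$ has operator norm at most $\|E\|_{\mathrm{op}}^2$. The right-hand side is thus at most $-4+\frac85+1+\frac{12}{25}<0$. By Schoenberg's criterion, the numbers $\|X_i-X_j\|^2$ are the mutual distances of $n$ affinely independent points. ∎

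## Appendix H. Proof of Corollary 10

Almost surely, for every $n>d$, the sample points are distinct and affinely span $\mathbb R^d$. By Theorem 8, $K\mathscr D_{n,K}\to cI(\mu_n)$, and the upper limit in $K$ in the second claim is at most
$$\int\min\big(1,\|B_{\mu_n}-B_\mu\|\big)\,\mathrm d\gamma.$$
Moreover, $W_2(\mu_n,\mu)\to0$ almost surely. This implies that $I(\mu_n)\to I(\mu)$. It also implies that $B_{\mu_n}\to B_\mu$ in $\gamma$-probability, by the stability of optimal transport maps (Villani, 2008, Corollary 5.23). ∎
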